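\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\pf}[1]{\noindent\textbf{Proof of #1}:}
\newcommand{\QED}{\hfill\emph{Q.E.D.}\bigskip}

\begin{document}

\title{Corrected Uniform Rates for Kernel Estimators of Weakly Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Theorem 2.1 of Escanciano (2020) asserts that kernel estimators of absolutely
regular data attain the usual pointwise rate uniformly in the evaluation
point, the bandwidth, and infinite-dimensional classes of responses and
regressors. We show that the assertion is false, already for independent data
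and one-element classes, so it has no proof at its stated strength. We replace
it by a slower rate under the same mixing, moment, kernel and bandwidth
conditions. The proof is elementary and quotes no result from empirical
process theory. We also give a matching lower bound for an explicit range of
bandwidths.

\begin{description}
\item[Keywords:] Kernel estimation; Absolute regularity; Bracketing; Chaining;
Counterexample.
\item[\emph{JEL classification:}] C14; C22.
\end{description}
\end{abstract}

\section{Introduction}

The uniform error of kernel estimators is a classical subject. For independent
data, the largest stochastic deviation of a $d$-dimensional density estimator
with bandwidth $h$ has exact order $\sqrt{\log(1/h)/(nh^{d})}$; see Bickel and
Rosenblatt (1973), Stute (1982), and Gin\'e and Guillou (2002). Einmahl and
Mason (2005) gave bounds that are uniform in the bandwidth, and Hansen (2008)
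and Alvarez and Pinto (2023) treated mixing data. Escanciano (2020, Theorem
2.1) allows polynomial mixing and infinite-dimensional classes of responses
and regressors, and claims the stochastic rate $\sqrt{1/(nh^{d})}$, with no
logarithm.

That theorem cannot be proved as stated, because it is false. The missing
logarithm is the classical phenomenon just recalled, and Theorem \ref{false}
below gives a short counterexample. What we prove instead is Theorem
\ref{main}, which bounds the same supremum at a slower rate. It keeps the
original assumptions, with two amendments that are needed even for
consistency. Theorem \ref{sharp} shows that restoring the logarithm would not
be enough: under these assumptions a power of the bandwidth is lost, and our
rate identifies that power. Related effects of entropy on rates appear in
Mammen, Rothe and Schienle (2012) for generated regressors, and in Deb and
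Mukherjee (2024) for general empirical processes of mixing data.

The original argument relies on a maximal inequality of Doukhan, Massart and
Rio (1995) and on two entropy lemmas from other papers. Such inequalities are
usually proved by the adaptive truncation of Ossiander (1987); see Pollard
(2002) and, recently, Dedecker, Kroll, Merlev\`ede and Wendler (2026). We
avoid that device. We bound only downward deviations, and we chain along
increasing lower brackets. Every link of the chain is then nonnegative, so its
large values can be discarded at a deterministic cost. The ingredients are
known. Nested brackets are standard (see van de Geer and Lederer (2013)), and
so is the fact that lower tails of nonnegative sums need only second moments
(Maurer (2003)). We do not know of an earlier use of the two together to
remove adaptive truncation. For finite maxima we use alternating blocks, as in
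Yu (1994), and the exponential weights potential, which Ab\'el\`es, Clerico
and Neu (2024) applied to mixing data. This replaces both coupling and
Bernstein's inequality.

We use the following notation. The law of one observation is $P$, the
empirical measure is $P_{n}$, and $\nu_{n}(g):=Pg-P_{n}g$. The $L_{p}(P)$ norm
is $\Vert\cdot\Vert_{p}$, and $\Vert\cdot\Vert_{\infty}$ is the supremum norm.
The least number of balls of radius $\varepsilon$ that cover a class
$\mathcal{G}$ is $N(\varepsilon,\mathcal{G},\Vert\cdot\Vert)$. The least number
of brackets $\{g:l\leq g\leq u\}$ with $\Vert u-l\Vert\leq\varepsilon$ that
cover it is $N_{[\cdot]}(\varepsilon,\mathcal{G},\Vert\cdot\Vert)$, taken
coordinatewise for vector functions. Let $\underline{r}$ be the largest integer
strictly below $r$. The H\"older ball $C_{M}^{r}(\mathcal{S})$ consists of the
functions on $\mathcal{S}$ whose derivatives up to order $\underline{r}$ are
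bounded by $M$, those of order $\underline{r}$ being
$(r-\underline{r})$-H\"older with constant $M$. The positive constants $c$ and
$C$ vary from line to line and depend only on the quantities in the
assumptions. Nonmeasurable suprema are handled by outer expectations.

\section{Uniform Rate Results}

We observe random vectors $Z_{t}=(Y_{t},X_{t})$, $t=1,\ldots,n$, from a
strictly stationary sequence. The coefficient $\beta_{j}$ of absolute
regularity is the total variation distance between the joint law of
$(Z_{t})_{t\leq0}$ and $(Z_{t})_{t\geq j}$ and the product of their
laws.\footnote{The formula displayed in Escanciano (2020) has the supremum over
events outside the expectation, which gives twice the strong mixing
coefficient. The assumption made there, and the theory invoked, concern
absolute regularity, so we use the standard definition. Our counterexamples
are valid under either one.} Thus, passing from one of these laws to the other
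changes the mean of a function bounded by $B$ by at most $2B\beta_{j}$.

Let $\Upsilon$ be a class of real functions of $Z_{t}$, and let $\W$ be a class
of $\R^{d}$-valued functions of $X_{t}$ whose ranges have union
$\mathcal{S}_{\W}$. For $\psi=(\varphi,W)\in\Psi:=\Upsilon\times\W$, write
$f_{W}$ for the density of $W(X_{t})$, and put
$m_{\psi}(w):=\E[\varphi(Z_{t})|W(X_{t})=w]$ and $T_{\psi}:=m_{\psi}f_{W}$.
With $K(w):=\prod_{l=1}^{d}k(w_{l})$, the estimator and its uniform error are
\[
\widehat{T}_{\psi,h}(w):=\frac{1}{nh^{d}}\sum_{t=1}^{n}\varphi(Z_{t})
K\Big(\frac{w-W(X_{t})}{h}\Big),
\]
\[
\Err_{n}:=\sup_{a_{n}\leq h\leq b_{n}}\ \sup_{\psi\in\Psi}\
\sup_{w\in\mathcal{S}_{\W}}|\widehat{T}_{\psi,h}(w)-T_{\psi}(w)|.
\]
The conditions of Escanciano (2020) are as follows. There is no loss in taking
the entropy exponents to be positive.

\begin{assumption}\label{dgp}
$\beta_{j}=O(j^{-b})$, where $b>\delta/(\delta-2)$ and $2<\delta<\infty$.
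\end{assumption}

\begin{assumption}\label{ent}
For $0<\varepsilon<1$: (i)
$\log N_{[\cdot]}(\varepsilon,\Upsilon,\Vert\cdot\Vert_{2})\leq
C\varepsilon^{-v_{\varphi}}$ with $v_{\varphi}<2$, and $\Upsilon$ has an
envelope $G$ with $\Vert G\Vert_{\delta}<\infty$ and
$\E[G(Z_{t})^{2}|W(X_{t})=w]\leq C$ for all $W$ and $w$; (ii) either (a)
$\log N(\varepsilon,\W,\Vert\cdot\Vert_{\infty})\leq C\varepsilon^{-v_{w}}$
with $v_{w}<1$, or (b)
$\log N(\varepsilon,\W,\Vert\cdot\Vert_{2})\leq C\varepsilon^{-v_{w}}$ with
$v_{w}<1/2$.
\end{assumption}

\begin{assumption}\label{smooth}
For all $\psi\in\Psi$, $f_{W}\leq C$ and
$T_{\psi}\in C_{M}^{r}(\mathcal{S}_{\W})$.
\end{assumption}

\begin{assumption}\label{kernel}
$k$ is a bounded symmetric kernel of order $r\geq2$, that is, $\int k=1$,
$\int t^{l}k(t)dt=0$ for integers $0<l<r$, and $\int|t|^{r}|k(t)|dt<\infty$.
Either $k$ is Lipschitz with compact support, or it has a bounded derivative
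that is $O(|t|^{-s})$ at infinity for some $s>1$.
\end{assumption}

\begin{assumption}\label{band}
The numbers $0<a_{n}\leq b_{n}$ satisfy $b_{n}\rightarrow0$ and
$na_{n}^{d}\rightarrow\infty$.
\end{assumption}

A bound on $\Err_{n}$ covers every data-driven bandwidth that lies in
$[a_{n},b_{n}]$ with probability tending to one. Theorem 2.1 of Escanciano
(2020) asserts that Assumptions \ref{dgp}--\ref{band} imply
\begin{equation}
\Err_{n}=O_{\PP}(d_{n}),\qquad d_{n}:=(na_{n}^{d})^{-1/2}+b_{n}^{r}.
\label{claim}
\end{equation}

\begin{theorem}\label{false}
Let the $Z_{t}$ be independent, with $X_{t}$ uniform on $[0,1]$ and $Y_{t}$
standard normal and independent of $X_{t}$. Let $d=1$, $k(t)=(1-|t|)_{+}$,
$r=2$, $a_{n}=b_{n}=n^{-1/5}$ and $\Upsilon=\{(y,x)\mapsto y\}$. Assumptions
\ref{dgp}--\ref{band} hold in both of the following cases.
\begin{itemize}
\item[(i)] If $\W=\{x\mapsto x\}$, then $\Err_{n}/d_{n}\rightarrow\infty$ in
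probability. Hence (\ref{claim}) is false.
\item[(ii)] If $\W=\{x\mapsto x1(x\notin A):A\subset[0,1]\text{ finite}\}$,
then $\Err_{n}\rightarrow\infty$ in probability.
\end{itemize}
\end{theorem}

Two steps of the original proof fail. It bounds the inverse mixing rate
$\beta^{-1}(u)$ by $u^{b}$, whereas Assumption \ref{dgp} gives the order
$u^{-1/b}$. It also bounds the supremum of an empirical process by the radius
of the index class, leaving out the entropy integral.

For a positive result we need two amendments. Part (ii) shows that $L_{2}$
covering numbers do not control $\Err_{n}$, so we read Assumption
\ref{ent}(ii)(b) with brackets. Also, smoothness must hold across the boundary
of $\mathcal{S}_{\W}$: for $\varphi=1$ and the uniform density on $[0,1]$, the
bias at the endpoints tends to $-1/2$.

\begin{assumption}\label{amend}
Assumption \ref{ent}(ii) holds in version (a), or in version (b) with
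$N_{[\cdot]}$ in place of $N$. Each $T_{\psi}$, extended by zero, belongs to
$C_{M}^{r}(\R^{d})$.
\end{assumption}

The example in part (i) satisfies Assumption \ref{amend}, so the amendments do
not rescue (\ref{claim}). Linear indices with bounded coefficients satisfy the
bracketing version of (b) for every $v_{w}>0$ when $\E|X_{t}|^{2}<\infty$.

Let $v:=v_{\varphi}$ in case (a), and
$v:=\max\{v_{\varphi},\,v_{w}(2/d+\delta/(\delta-2))\}$ in case (b). Put
\[
\theta:=\frac{\delta}{b(\delta-2)}<1,\quad
\gamma:=\max\Big\{v_{w},\frac{dv}{2}\Big\},\quad
\kappa:=\frac{b(\delta-1)}{(b+1)\delta},\quad
\mu:=\frac{1+b\theta}{v+2\theta(b+1)}.
\]
The corrected stochastic rate is
\[
\rho_{n}:=\sqrt{\frac{1}{na_{n}^{d(1+\theta)+\gamma}}}
+\frac{(na_{n}^{\gamma})^{-\kappa}+\zeta_{n}}{a_{n}^{d}},\qquad
\zeta_{n}:=\begin{cases}
0, & v<2-2\theta,\\
n^{-1/2}\log n, & v=2-2\theta,\\
n^{-\mu}, & 2-2\theta<v<2+2/b,\\
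n^{-1/v}\log n, & v\geq2+2/b.
\end{cases}
\]
The last line can occur only in case (b).

\begin{theorem}\label{main}
Under Assumptions \ref{dgp}--\ref{amend},
$\E[\Err_{n}]=O(\rho_{n}+b_{n}^{r})$. In particular, (\ref{claim}) holds
whenever $\rho_{n}=O(b_{n}^{r})$.
\end{theorem}

A rate for the Nadaraya--Watson estimator follows. Let
$\widehat{f}_{W,h}:=\widehat{T}_{(1,W),h}$ and
$\widehat{m}_{\psi,h}:=\widehat{T}_{\psi,h}/\widehat{f}_{W,h}$. Given
$c_{n}>0$, let $\tau_{n}:=\inf\{f_{W}(w):|w|\leq c_{n},W\in\W\}$.

\begin{corollary}\label{NW}
Suppose that Assumptions \ref{dgp}--\ref{amend} hold, $1\in\Upsilon$, and
$\rho_{n}+b_{n}^{r}=o(\tau_{n})$. Then
\[
\sup_{a_{n}\leq h\leq b_{n}}\ \sup_{\psi\in\Psi}\ \sup_{|w|\leq c_{n}}
|\widehat{m}_{\psi,h}(w)-m_{\psi}(w)|
=O_{\PP}\big((\rho_{n}+b_{n}^{r})/\tau_{n}\big).
\]
\end{corollary}

\section{Sharpness of the Rates}

Consider bandwidths such that, for large $n$,
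\begin{equation}
na_{n}^{\gamma+d\theta(b+1)}\geq1. \label{range}
\end{equation}
Equivalently, the square root in $\rho_{n}$ is at most $a_{n}^{d/(\delta-2)}$.
Since $2\kappa-1=(1-\theta)/(\theta(b+1))$, condition (\ref{range}) also says
exactly that this square root is at least
$a_{n}^{-d}(na_{n}^{\gamma})^{-\kappa}$. If moreover $v<2-2\theta$, then
$\rho_{n}$ is of order
$(na_{n}^{d})^{-1/2}\,a_{n}^{-d\theta/2}\,a_{n}^{-\gamma/2}$. This is the
claimed rate, times one factor for dependence and one for entropy.

\begin{theorem}\label{sharp}
Fix $d,\delta,b,v_{\varphi},v_{w}$ as in Assumptions \ref{dgp} and \ref{ent},
case (a), with $v_{\varphi}\neq2-2\theta$. Fix a kernel and bandwidths that
satisfy Assumptions \ref{kernel} and \ref{band} and condition (\ref{range}).
If $e_{n}>0$ and $\liminf e_{n}/\rho_{n}=0$, then there are a process and
classes satisfying Assumptions \ref{dgp}--\ref{amend}, with
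$T_{\psi}\equiv0$, for which $\Err_{n}$ is not $O_{\PP}(e_{n})$.
\end{theorem}

Take $e_{n}=d_{n}$. In this setting, (\ref{claim}) then holds for all
admissible processes and classes if and only if $\rho_{n}=O(b_{n}^{r})$. We do
not claim that $\rho_{n}$ is optimal outside (\ref{range}), in case (b), or
when $v_{\varphi}=2-2\theta$. The theorem concerns the worst case. Faster
rates hold under stronger conditions, such as those of Hansen (2008).

\section{Proofs}

\pf{Theorem \ref{false}} In both cases $W(X_{t})=X_{t}$ almost surely for each
$W$, so $f_{W}=1_{[0,1]}$ and $T_{\psi}\equiv0$. Take $G=|Y|$. The class $\W$
is a single point in (i) and has $L_{2}$ diameter zero in (ii). All the
assumptions follow. Write $h=n^{-1/5}$, so that $d_{n}=2(nh)^{-1/2}$.

(i) Let $w_{i}=(2i-1)h$ for $1\leq i\leq m:=\lfloor1/(2h)\rfloor$. The number
of $X_{t}$ within $h/2$ of $w_{i}$ is binomial with parameters $n$ and $h$. By
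Chebyshev's inequality, all $m$ of these numbers are at least $nh/2$, except
on an event of probability at most $2/(nh^{2})$. The kernel windows around the
$w_{i}$ are disjoint. So, given the $X_{t}$ and outside that event, the
$\widehat{T}_{\psi,h}(w_{i})$ are independent centered normal variables with
variances at least $1/(8nh)$. For every $B>0$,
\[
\PP(\Err_{n}\leq Bd_{n})\leq\frac{2}{nh^{2}}+\PP(|Y_{1}|\leq6B)^{m}
\rightarrow0.
\]

(ii) The choice $A=\{X_{t}:t\leq n,\,Y_{t}>0\}$ and $w=0$ gives
\[
h\Err_{n}\geq\frac{1}{n}\sum_{t=1}^{n}(Y_{t})_{+}
-\frac{1}{n}\sum_{t=1}^{n}|Y_{t}|1(X_{t}\leq h)\quad\text{a.s.}
\]
The right side tends in probability to $\E(Y_{1})_{+}>0$. \QED

The proof of Theorem \ref{main} uses a bound for finite classes and a
construction of brackets. Define
\[
\omega(\varepsilon,x):=\min\{\varepsilon^{1-\theta}x^{1/2},\
\varepsilon x^{b/(2b+2)}\}.
\]

\begin{lemma}\label{finite}
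Let Assumption \ref{dgp} hold. Consider at most $e^{H}$ functions $g$, where
$H\geq1$, with $\Vert g\Vert_{2}\leq\varepsilon\leq1$ and
$\Vert g\Vert_{\delta}\leq1$. Put $x=H/n$.
\begin{itemize}
\item[(i)] If they are nonnegative, then
$\E\max_{g}\nu_{n}(g)\leq C\omega(\varepsilon,x)$.
\item[(ii)] If they have an envelope $F$ with $\Vert F\Vert_{\delta}\leq1$, then
$\E\max_{g}\nu_{n}(g)\leq C\{\omega(\varepsilon,x)+x^{\kappa}\}$.
\end{itemize}
\end{lemma}

\pf{Lemma \ref{finite}} The left side is at most $\varepsilon$ in (i) and at
most $2$ in (ii), so we may assume $x\leq1$. Put $u=x^{b/(b+1)}$ and
$q=\lceil x^{-1/(b+1)}\rceil\leq n$. Then $qx\leq2u$ and $\beta_{q}\leq Cu$.
Let $\bar{g}$ be $g$ clipped to $[-B,B]$. We first show that, for every $B>0$,
\begin{equation}
\E\max_{g}\nu_{n}(\bar{g})\leq C\{\omega(\varepsilon,x)+Bu\}. \label{clip}
\end{equation}

Let $P_{0j}$ be the law of $(Z_{0},Z_{j})$. The measure $|P_{0j}-P\otimes P|$
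has mass at most $2\beta_{j}$ and is bounded by $P_{0j}+P\otimes P$.
H\"older's inequality for this measure gives the covariance bound of Davydov
(1968) type
\[
|\mathrm{Cov}(\bar{g}(Z_{0}),\bar{g}(Z_{j}))|\leq2\beta_{j}^{1-2/\delta}
\leq Cj^{-1/\theta}.
\]
The covariances are also at most $\varepsilon^{2}$ in absolute value. Use the
latter bound either at all lags or at the lags $j\leq\varepsilon^{-2\theta}$.
A sum of at most $q$ consecutive terms $\bar{g}(Z_{t})$ then has variance at
most $qs^{2}$, where
$s^{2}:=C\min\{q\varepsilon^{2},\varepsilon^{2-2\theta}\}$. Note that
$s\sqrt{x}\leq C\omega(\varepsilon,x)$.

Cut the sample into at most $2n/q$ consecutive blocks of length $q$, the last
possibly shorter. Let $\xi_{i,g}$ be the sum of $P\bar{g}-\bar{g}(Z_{t})$ over
block $i$. Put $\lambda=\min\{\sqrt{x}/s,\,1/(2qB)\}$, so that
$|\lambda\xi_{i,g}|\leq1$, and define
\[
\Phi_{i}:=\log\sum_{g}\exp\{\lambda(\xi_{i,g}+\xi_{i-2,g}+\cdots)\},
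\]
with empty sums for $i=-1,0$, so that $\Phi_{-1}=\Phi_{0}\leq H$. There are
probability weights $\pi_{g}$, determined by the blocks up to $i-2$, such that
\[
\Phi_{i}-\Phi_{i-2}=\log\sum_{g}\pi_{g}e^{\lambda\xi_{i,g}}
\leq\sum_{g}\pi_{g}(\lambda\xi_{i,g}+\lambda^{2}\xi_{i,g}^{2}).
\]
The right side is at most $4\lambda qB$ in absolute value. Its mean would be
at most $\lambda^{2}qs^{2}$ if block $i$ were independent of the weights. By
the definition of $\beta_{q}$, its true mean is at most
$\lambda^{2}qs^{2}+8\lambda qB\beta_{q}$. Now
$\lambda n\max_{g}\nu_{n}(\bar{g})$ is at most the sum of the last two
$\Phi_{i}$. Summing over the blocks gives
\[
\E\max_{g}\nu_{n}(\bar{g})\leq\frac{2x}{\lambda}+2\lambda s^{2}+16B\beta_{q}
\leq4s\sqrt{x}+4Bqx+16B\beta_{q},
\]
which proves (\ref{clip}).

For (ii), $|g-\bar{g}|\leq(F-B)_{+}$, so removing the clipping costs at most
$2B^{1-\delta}$ in expectation. Take $B=u^{-1/\delta}$ and note that
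$u^{1-1/\delta}=x^{\kappa}$.

For (i), $g-\bar{g}\geq0$, so
$\nu_{n}(g-\bar{g})\leq P(g-B)_{+}\leq\min\{\varepsilon^{2}/B,B^{1-\delta}\}$.
For one of the choices $B=\varepsilon u^{-1/2}$ and $B=u^{-1/\delta}$, the sum
of this cost and $Bu$ is at most
$2\min\{\varepsilon u^{1/2},u^{1-1/\delta}\}$. This is at most
$2\omega(\varepsilon,x)$, because
$\varepsilon u^{1/2}=\varepsilon x^{b/(2b+2)}$ and
$(\varepsilon u^{1/2})^{1-\theta}(u^{1-1/\delta})^{\theta}
=\varepsilon^{1-\theta}x^{1/2}$. \QED

From now on $n$ is so large that $b_{n}<1$. Write $a=a_{n}$ and
$\sigma=a^{d/2}$. For a function $L$ on $\R^{d}$, put
$L_{h}(y):=(a/h)^{d}L(y/h)$. The class
\[
\mathcal{G}:=\{\pm\varphi\,K_{h}(w-W):\ (\varphi,W)\in\Psi,\ w\in\R^{d},\
a\leq h\leq1\}
\]
has the envelope $F:=\Vert K\Vert_{\infty}G$.

\begin{lemma}\label{brackets}
Let Assumptions \ref{dgp}--\ref{amend} hold. Then
$\Vert f\Vert_{2}\leq C\sigma$ for all $f\in\mathcal{G}$. For
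$0<\varepsilon\leq\sigma$ and $0<\eta\leq1$, there are at most
$\exp\{C\varepsilon^{-v}+C(\eta a)^{-v_{w}}\}$ triples of functions
$(\ell,\Delta,\Gamma)$ with
\[
\Delta,\Gamma\geq0,\qquad\Vert\Delta\Vert_{2}\leq C\varepsilon,\qquad
\Vert\Gamma\Vert_{2}\leq C\sigma,\qquad
\Vert\Delta\Vert_{\delta}+\Vert\Gamma\Vert_{\delta}\leq C,
\]
such that every $f\in\mathcal{G}$ satisfies
$-F\leq\ell\leq f\leq\ell+\Delta+\eta\Gamma$ for one of them.
\end{lemma}

\pf{Lemma \ref{brackets}} The kernel is Lipschitz, with
$|k'(t)|\leq C/(1+|t|)$ almost everywhere. The same bound holds for $|k(t)|$.
Indeed, $|k|\geq|k(t)|/2$ on an interval of length $c|k(t)|\leq1$ around $t$,
so $t^{2}k(t)^{2}\leq C\int s^{2}|k(s)|ds$ for $|t|\geq2$. Let
$\Omega(y):=\prod_{l}(1+|y_{l}|)^{-1}$. It follows that, for
$L\in\{K,\Omega\}$, we have $|L|\leq C\Omega$, and $L_{h}(y)$ is Lipschitz in
$(y,h)\in\R^{d}\times[a,1]$ with constant $C/a$. It also follows that
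\begin{equation}
|K_{h}(y+z)-K_{h}(y)|\leq C\eta\,\Omega_{h}(y)\quad\text{if }|z|\leq\eta a.
\label{shift}
\end{equation}
Conditioning on $W(X_{t})$ gives, for all $W\in\W$,
\begin{equation}
\Vert G\,\Omega_{h}(w-W)\Vert_{2}^{2}\leq C(a/h)^{2d}h^{d}\int\Omega^{2}
\leq C\sigma^{2}. \label{local}
\end{equation}
This proves the first claim. For the second we approximate $\varphi$, $W$ and
$(w,h)$ in turn.

Choose $\varphi'$ from at most $\exp(C\varepsilon^{-v})$ members of $\Upsilon$,
one for each bracket, so that $|\varphi-\varphi'|\leq D_{1}\leq2G$. Here
$D_{1}$ depends only on the bracket, and $\Vert D_{1}\Vert_{2}\leq\varepsilon$.

In case (a), choose $W'$ from at most $\exp\{C(\eta a)^{-v_{w}}\}$ members of
$\W$ so that $|W-W'|\leq\eta a$, and put $D_{2}=0$. In case (b), use brackets
of size $\varepsilon^{2/d+\delta/(\delta-2)}$. They give at most
$\exp(C\varepsilon^{-v})$ pairs $(W',D)$ with $W'\in\W$, $|W-W'|\leq D$ and
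$\Vert D\Vert_{2}\leq Ca\varepsilon^{\delta/(\delta-2)}$. Put
$D_{2}=G\min\{1,D/a\}$. By H\"older's inequality,
$\Vert D_{2}\Vert_{2}\leq\Vert G\Vert_{\delta}\Vert D/a\Vert_{2}^{1-2/\delta}
\leq C\varepsilon$. In both cases, by (\ref{shift}) or the Lipschitz bound,
\[
G\,|K_{h}(w-W)-K_{h}(w-W')|\leq CD_{2}+C\eta\,G\,\Omega_{h}(w-W').
\]

Now fix $W'$ and put $\alpha=\eta\sigma$. For each coordinate $l$, choose at
most $C\alpha^{-\delta}$ points that split $\R$ into open intervals $I$ with
$\Vert G1(W'_{l}\in I)\Vert_{\delta}\leq\alpha$. Cut the part of $\R$ within
$1/\alpha$ of these points into \emph{short} pieces, of diameter at most
$\alpha a$. What remains of each $I$ is one \emph{remote} piece. Cut $[a,1]$
into short pieces too. The products of the pieces partition
$\R^{d}\times[a,1]$ into at most $(2/(\eta a))^{C}$ cells. Fix a point
$(w',h')$ in each cell. Throughout the cell, for $L\in\{K,\Omega\}$,
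\[
|L_{h}(w-W')-L_{h'}(w'-W')|\leq R,
\]
where $R$ is as follows. If all the pieces are short, the Lipschitz bound
gives $R=C\alpha$. If piece $l$ is the remote part of $I$, both terms are at
most $C\alpha$ in absolute value unless $W'_{l}\in I$, so we may take
$R=C\{\alpha+1(W'_{l}\in I)\}$. Either way,
$\Vert GR\Vert_{\delta}\leq C\eta\sigma$.

Let $f'=\pm\varphi'K_{h'}(w'-W')$, with the same choice of $\pm$ as in $f$.
The three approximations give $|f-f'|\leq(\Delta+\eta\Gamma)/2$, where
\[
\Delta:=C(D_{1}+D_{2}),\qquad\Gamma:=CG\{\Omega_{h'}(w'-W')+R/\eta\}.
\]
These functions have the required norms, by (\ref{local}). Take
$\ell=\max\{-F,\,f'-(\Delta+\eta\Gamma)/2\}$. \QED

\pf{Theorem \ref{main}} The bias is
$\int\{T_{\psi}(w-hy)-T_{\psi}(w)\}K(y)dy$. The kernel annihilates the Taylor
terms of degrees $1$ to $\underline{r}$, and the remainder is at most
$C|hy|^{r}$. Since $\mathcal{G}=-\mathcal{G}$, we get
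\[
\Err_{n}\leq a^{-d}\sup_{f\in\mathcal{G}}\nu_{n}(f)+Cb_{n}^{r}.
\]
For $j\geq0$ put $H_{j}=2^{j}a^{-\gamma}$, $x_{j}=H_{j}/n$ and
$\varepsilon_{j}=H_{j}^{-1/v}\leq\sigma$. Apply Lemma \ref{brackets} with
$\varepsilon=\varepsilon_{j}$ and $\eta=2^{-j}$. It assigns to each $f$ one of
at most $e^{CH_{j}}$ triples $(\ell_{j},\Delta_{j},\Gamma_{j})$, because
$v_{w}\leq\min\{1,\gamma\}$. The functions
$\ell_{j}^{\ast}:=\max_{i\leq j}\ell_{i}$ increase with $j$ and stay below
$f$. Therefore
\[
0\leq\ell_{j+1}^{\ast}-\ell_{j}^{\ast}\leq f-\ell_{j}^{\ast}
\leq\Delta_{j}+2^{-j}\Gamma_{j}.
\]
Write $\ell_{j+1}^{\ast}-\ell_{j}^{\ast}=g_{j}+2^{-j}g_{j}'$, where
$g_{j}:=\min\{\ell_{j+1}^{\ast}-\ell_{j}^{\ast},\Delta_{j}\}$. Then
$0\leq g_{j}\leq\Delta_{j}$ and $0\leq g_{j}'\leq\Gamma_{j}$. Both functions
are determined by the triples of levels $0,\ldots,j+1$, so each has at most
$e^{CH_{j}}$ possible values as $f$ varies. For any $J\geq0$, dropping the
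term $-P_{n}(f-\ell_{J}^{\ast})\leq0$ gives
\[
\nu_{n}(f)\leq\nu_{n}(\ell_{0})
+\sum_{j<J}\{\nu_{n}(g_{j})+2^{-j}\nu_{n}(g_{j}')\}
+C(\varepsilon_{J}+2^{-J}\sigma).
\]
After rescaling by a constant, Lemma \ref{finite}(i) applies to the $g_{j}$
and to the $g_{j}'$. Part (ii) applies to the $\ell_{0}$, since
$|\ell_{0}|\leq F$ and $\Vert\ell_{0}\Vert_{2}\leq C\sigma$. As
$\sum_{j}2^{-j}x_{j}^{1/2}\leq Cx_{0}^{1/2}$, we obtain
\[
\E\sup_{f\in\mathcal{G}}\nu_{n}(f)\leq C\Big\{\sigma^{1-\theta}x_{0}^{1/2}
+x_{0}^{\kappa}+\sum_{j<J}\omega(\varepsilon_{j},x_{j})
+\varepsilon_{J}+2^{-J}\sigma\Big\}.
\]
Since $a^{d}\rho_{n}=\sigma^{1-\theta}x_{0}^{1/2}+x_{0}^{\kappa}+\zeta_{n}$, it
remains to choose $J$ and to sum
\[
\omega(\varepsilon_{j},x_{j})=\min\big\{n^{-1/2}\varepsilon_{j}^{1-\theta-v/2},\
n^{-b/(2b+2)}\varepsilon_{j}^{1-vb/(2b+2)}\big\}.
\]

If $v<2-2\theta$, let $J\rightarrow\infty$. The first entries decrease
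geometrically, and their sum is at most
$C\varepsilon_{0}^{1-\theta}x_{0}^{1/2}\leq C\sigma^{1-\theta}x_{0}^{1/2}$.

If $2-2\theta\leq v<2+2/b$, again let $J\rightarrow\infty$. Both entries equal
$n^{-\mu}$ at the scale $\varepsilon_{\ast}:=n^{-1/(v+2\theta(b+1))}$. Use the
first entry when $\varepsilon_{j}>\varepsilon_{\ast}$ and the second
otherwise. This gives two geometric sums, each at most $Cn^{-\mu}$. The
exception is $v=2-2\theta$, where $\mu=1/2$ and the first sum has $O(\log n)$
terms equal to $n^{-1/2}$.

If $v\geq2+2/b$, let $J$ be the first index with $x_{J}\geq1$. Each of the
$O(\log n)$ terms is at most $\varepsilon_{j}x_{j}^{1/v}=n^{-1/v}$. Moreover,
$\varepsilon_{J}\leq n^{-1/v}$ and $2^{-J}\leq2^{-J/2}\leq x_{0}^{1/2}$. \QED

\pf{Corollary \ref{NW}} We have
\[
\widehat{m}_{\psi,h}-m_{\psi}=\{(\widehat{T}_{\psi,h}-T_{\psi})
-m_{\psi}(\widehat{f}_{W,h}-f_{W})\}/\widehat{f}_{W,h}.
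\]
Assumption \ref{ent}(i) gives $|m_{\psi}|\leq C$, so the numerator is at most
$C\Err_{n}$ in absolute value. The denominator is at least
$\tau_{n}-\Err_{n}$. Apply Theorem \ref{main}. \QED

\pf{Theorem \ref{sharp}} We build a process that stays for a long time at rare
values, an idea familiar from the examples of Doukhan, Massart and Rio (1994).

\emph{Scales.} With $a=a_{n}$ and $\varepsilon_{\ast}$ as above, consider the
three pairs
\[
(s,N)=(a^{d/2},\lfloor a^{-v_{w}}\rfloor),\qquad
(a^{d/2},\lfloor a^{-dv/2}\rfloor),\qquad
(\varepsilon_{\ast},\lfloor\varepsilon_{\ast}^{-v}\rfloor).
\]
By (\ref{range}), each satisfies $s\leq a^{d/2}$ and
$1\leq N\leq ns^{2\theta(b+1)}$, and at least one satisfies
$\rho_{n}\leq Ca^{-d}s^{1-\theta}\sqrt{N/n}$. Choose a subsequence $n_{i}$
along which the same one does so and $e_{n_{i}}\leq4^{-i}\rho_{n_{i}}$. Write
$s_{i},N_{i},h_{i}$ for the values of $s,N,a$ at $n_{i}$, and put
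\[
p_{i}=s_{i}^{2\theta(b+1)},\qquad q_{i}=\lceil s_{i}^{-2\theta}\rceil,\qquad
y_{i}=2^{-i}s_{i}^{1-b\theta}.
\]
The function $K$ is continuous, integrates to one and vanishes at infinity. So
there are a cube $Q$, a vector $z$ and $c_{0}>0$ with $K\geq2c_{0}$ on $Q$ and
$|K|\leq c_{0}$ on $Q+z$. By thinning the subsequence we may assume that
$s_{1}\leq1/4$, $s_{i+1}\leq s_{i}/2$, $q_{i}\leq n_{i}/2$, and that $h_{i}Q$
and $h_{i}(Q+z)$ lie in $[-1,1]^{d}$. Since $b\theta>1$, we have
$p_{i}q_{i}\leq2s_{i}^{2b\theta}$ and $\sum_{i}p_{i}q_{i}\leq1/6$.

\emph{The process.} Independently at each date $j\in\mathbb{Z}$, start a run.
With probability $p_{i}$ it has level $i\geq1$. It then occupies the dates
$j,\ldots,j+q_{i}-1$ and carries three independent marks: a uniform label in
$\{1,\ldots,N_{i}\}$, a position uniform on $h_{i}Q$, and a value $\pm y_{i}$
with a fair sign. With the remaining probability it has level $0$, occupies
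only date $j$, and has label $0$, a position uniform on $[-1,1]^{d}$ and value
$0$. Each date $t$ is almost surely occupied by finitely many runs. Take the
one that started first. Let $Y_{t}$ be its value, and let $X_{t}$ consist of
its level, its label and its position $U_{t}$.

This process is stationary. It is at level $i\geq1$ with probability at most
$2s_{i}^{2b\theta}$, and at level $0$ with probability at least $5/6$. Deleting
the runs that start at dates $\leq0$ makes $(Z_{t})_{t\geq j}$ independent of
the original $(Z_{t})_{t\leq0}$. The deletion changes $(Z_{t})_{t\geq j}$ only
if a deleted run occupies date $j$. Hence
\[
\beta_{j}\leq2\sum_{i:\,q_{i}>j}p_{i}q_{i}\leq Cj^{-b}.
\]

\emph{The classes.} For $i\geq1$ and $A\subset\{1,\ldots,N_{i}\}$, let
$1_{i,A}$ indicate that the level is $i$ and the label is in $A$. If the first
pair $(s,N)$ was selected, take $\Upsilon=\{Y\}$ and
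$\W=\{U+h_{i}z1_{i,A}\}_{i,A}$. Otherwise take $\Upsilon=\{Y1_{i,A}\}_{i,A}$
and $\W=\{U\}$. The fair signs give $T_{\psi}\equiv0$.

Let $G=|Y|$. Level $i$ contributes at most $2\cdot2^{-i\delta}$ to
$\E G^{\delta}$ and at most $2\cdot4^{-i}s_{i}^{2}$ to $\E G^{2}$. Given level
$i$, each $W$ has a density bounded by $Ch_{i}^{-d}\leq Cs_{i}^{-2}$. Summing
over the levels shows that $f_{W}(w)$ and $\E[G^{2}|W=w]f_{W}(w)$ are
uniformly bounded. Level $0$ gives $f_{W}\geq c$ on
$\mathcal{S}_{\W}=[-1,1]^{d}$.

For the first pair, the members of $\W$ with $h_{i}|z|\leq\varepsilon$ lie in
one $\varepsilon$-ball around $U$. The others come from
$O(\log(2/\varepsilon))$ levels, each with $2^{N_{i}}$ members and
$N_{i}\leq C\varepsilon^{-v_{w}}$. For the other pairs, the members of
$\Upsilon$ with $s_{i}\leq\varepsilon/2$ lie in one $\varepsilon$-bracket,
whose ends are $\pm G$ on those levels and zero elsewhere. The others come
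from $O(\log(2/\varepsilon))$ levels with
$N_{i}\leq C\varepsilon^{-v_{\varphi}}$. Thus all the assumptions hold.

\emph{The lower bound.} Fix $i$, and drop it from
$n_{i},h_{i},s_{i},N_{i},p_{i},q_{i},y_{i}$. Let
$\chi_{t}=K(U_{t}/h)-K(U_{t}/h+z)$ for the first pair, and
$\chi_{t}=K(U_{t}/h)$ otherwise. At level $i$ we have $\chi_{t}\geq c_{0}$. Let
$S_{l}$ be the sum of $Y_{t}\chi_{t}$ over the dates $1\leq t\leq n$ with level
$i$ and label $l$. At $w=0$, the estimators indexed by $A$ and by the empty set
differ by $(nh^{d})^{-1}|\sum_{l\in A}S_{l}|$. Choosing $A$ according to the
signs of the $S_{l}$ gives
\[
\Err_{n}\geq\frac{1}{4nh^{d}}\sum_{l=1}^{N}|S_{l}|.
\]

Let $R_{l}$ count the runs of level $i$ and label $l$ that start in
$[1,n-q+1]$ at a date that no earlier run occupies. Each of them determines
$q$ consecutive observations. Put $\lambda=np/N\geq1$. Then
$\E R_{l}\geq\lambda/4$. Also $\E R_{l}^{2}\leq2\lambda^{2}$, because $R_{l}$
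is at most a binomial variable with mean $\lambda$. Given everything but the
signs, $S_{l}$ is a weighted sum of independent signs. Its variance is at
least $R_{l}(c_{0}yq)^{2}$, and its fourth moment is at most three times its
squared variance.

We use the Paley--Zygmund inequality: for $V\geq0$,
$\PP(V\geq\E V/2)\geq(\E V)^{2}/(4\E V^{2})$. Applied to $R_{l}$, and then
conditionally to $S_{l}^{2}$, it gives
\[
\PP\big(|S_{l}|\geq c_{0}yq\sqrt{\lambda}/4\big)\geq
\pi_{0}:=\frac{1}{128}\cdot\frac{1}{12}.
\]
The fraction of labels for which this event occurs has mean at least
$\pi_{0}$. It is therefore at least $\pi_{0}/2$ with probability at least
$\pi_{0}/2$. In that case
\[
\Err_{n}\geq\frac{cNyq\sqrt{\lambda}}{nh^{d}}
\geq c\,2^{-i}h^{-d}s^{1-\theta}\sqrt{N/n}
\geq c\,2^{-i}\rho_{n}\geq c\,2^{i}e_{n}.
\]
Since $i$ is arbitrary, $\Err_{n}$ is not $O_{\PP}(e_{n})$. \QED

\end{document}
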